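# The Largest Gain in Regression Capacity from Designing a Neural Code for Gaussian Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear readout must reproduce $P$ real labels from $N$ neurons, each within a tolerance $\varepsilon$. Slatton, Chou and Chung computed the largest feasible load $P/N$ for Gaussian neural responses. We determine how much other codes can improve on this capacity at the same tolerance. For point-like manifolds and centered Gaussian labels, the benchmark is the Gaussian code whose covariance equals that of the labels. If it has capacity $\alpha$, no code chosen independently of the realized labels exceeds $(1+o(1))\,\alpha\ln\alpha/\ln\ln\alpha$, where $P\to\infty$ and then $\alpha\to\infty$. Explicit label covariances attain this bound, including its leading constant. For i.i.d. labels with a symmetric log-concave density, no code more than doubles the capacity of uncorrelated Gaussian points as $P\to\infty$.

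## I. Introduction

An animal may use one population of position-selective neurons for many tasks, such as predicting reward today and running speed tomorrow. The tuning curves can be adapted to the statistics of these tasks, but each new task has to be learned by the readout. How many neurons does a careful choice of tuning curves save?

For classifying points with unbiased random labels, it saves none. Cover showed that all configurations in general position have the same capacity [1]. Statistical-mechanical theories later treated margins [2], extended manifolds [3] and correlations [4]. Slatton, Chou and Chung [5] carried this program over to continuous labels. Their formula gives the regression capacity of Gaussian responses with any covariance $\Sigma$, and they find that uniform correlations only rescale the parameters. It leaves open how large the capacity can be made by choosing $\Sigma$ well, or by giving up Gaussian responses.

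The closest earlier work is in approximation theory. The best tolerance attainable with $N$ neurons is a probabilistic Kolmogorov width, and the orders of such widths have been studied for Gaussian measures [6,7]. In Euclidean norm, a span of Gaussian samples is known to come within a constant factor of the optimal error [8]; see [9] for a survey of related results. Estimates that lose a constant factor in the error do not answer our question. For independent standard Gaussian labels, capacity grows roughly as $e^{\varepsilon^2/2}$, so any fixed factor in $\varepsilon$ costs a power of the capacity.

In this letter, we compare codes at *equal* tolerance. For Gaussian labels, we prove a lower bound on the size of every code and construct examples that meet it. The largest gain over a covariance-matched random code of capacity $\alpha$ is asymptotic to $\ln\alpha/\ln\ln\alpha$ (Theorem 1). For i.i.d. symmetric log-concave labels, we prove a regression analogue of Cover's theorem that holds up to a factor of two (Theorem 2).

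## II. Theoretical framework

A *code* with $N$ neurons is a matrix $X\in\mathbb R^{P\times N}$ whose rows $x^\mu$ are the responses to $P$ stimuli. It is *$\varepsilon$-regressible* for labels $y\in\mathbb R^P$ if $\|Xw-y\|_\infty\le\varepsilon$ for some $w\in\mathbb R^N$. A code may be random, and it may depend on $\varepsilon$ and on the law of $y$. It must be independent of $y$ itself.

We work with point-like manifolds. Our lower bounds on $N$ also apply to extended manifolds, since selecting one point from each gives a code. A readout bias counts as one extra neuron.

### A. Random codes and designed codes

In the mean-field model of [5], the columns of $X$ are, up to scale, independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. We compare two critical dimensions:

- $N_\Sigma$ is the least $N$ for which this Gaussian code is $\varepsilon$-regressible with probability at least $1/2$.
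- $N_{\rm opt}$ is the least $N$ for which *some* code is $\varepsilon$-regressible with probability at least $1/2$.

Probabilities are over both code and labels. The corresponding capacities are $P/N_\Sigma$ and $P/N_{\rm opt}$. By averaging, a deterministic code attains $N_{\rm opt}$.

Let $B=[-1,1]^P$ and let $t$ be a standard Gaussian vector independent of $y$. The capacity formula of [5] is $P/\mathbb E F_\Sigma$, where

$$
F_\Sigma=\inf_{\tau\ge0}\operatorname{dist}^2\!\big(t-\tau\Sigma^{-1/2}y,\ \tau\varepsilon\Sigma^{-1/2}B\big). \tag{1}
$$

For labels $y\sim\mathcal N(0,\Lambda)$, we call $\Sigma=\Lambda$ the *matched code*. Each of its tuning curves is an independent sample of the task. For $\Lambda=I$ it is the uncorrelated-points model of [5].

### B. The largest possible gain

Define the best capacity available when the matched code has capacity at most $\alpha$:

$$
\alpha^*(\alpha)=\limsup_{P\to\infty}\ \sup\Big\{\frac{P}{N_{\rm opt}}\ :\ \Lambda\succ0,\ \varepsilon>0,\ N_\Lambda\ge \frac P\alpha\Big\}.
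$$

**Theorem 1 (Largest gain from design).** *For centered Gaussian labels, as $\alpha\to\infty$,*

$$
\alpha^*(\alpha)=(1+o(1))\,\frac{\alpha\ln\alpha}{\ln\ln\alpha}. \tag{2}
$$

The upper bound comes from an inequality that holds at every finite size.

**Proposition 1 (Lower bound for every code).** *Let $y\sim\mathcal N(0,\Lambda)$ with $\Lambda\succ0$, and let $1\le k\le P$. Put*

$$
\ell=\ln(eP/k),\qquad A=(1+1/\ell)\big(2\ell+\ln(1+\ell)\big).
$$

*If some code with $k$ neurons is $\varepsilon$-regressible with probability at least $1/2$, then for every $r>0$,*

$$
\mathbb E F_\Lambda\le\frac{k+(1+2k/\ell)\,e^{Ar}}{1-e^{-2r}}. \tag{3}
$$

Thus the formula of [5], evaluated at the single covariance $\Sigma=\Lambda$, bounds the size of all codes from below.

The proof is in Section SII of the Supplementary Materials (SM). In whitened coordinates, the labels that a code can fit form a polyhedron. We shrink this polyhedron by $e^{-r}$ and follow its mean squared distance from a Gaussian vector. A count of faces bounds this quantity by roughly $(k/\ell)e^{2\ell r}$. It therefore stays small compared with $k$ until $2r\approx\ln\ell/\ell$, and at that point the right side of Eq. (3) is about $k\ell/\ln\ell$.

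## III. Examples

We first describe labels that attain Eq. (2), and then turn to independent labels.

### A. Labels for which design gains the most

The extremal labels have a large component in a subspace and white variation orthogonal to it.

**Proposition 2 (Extremal labels).** *For large $\varepsilon$, set*

$$
L=\varepsilon^2/2,\qquad p=\frac{e^{-L}}{\varepsilon\sqrt{2\pi}},\qquad q=p\ln L,\qquad M=1/q .
$$

*For each $P$, let $U\subset\mathbb R^P$ be any subspace of dimension $qP+o(P)$. Let $\Lambda=M^2\Pi_U+\Pi_{U^\perp}$, where $\Pi$ denotes orthogonal projection. For labels $y\sim\mathcal N(0,\Lambda)$,*

$$
\liminf_{P\to\infty}\frac{N_\Lambda}{P}\ge(1-o(1))\,pL,\qquad 
\limsup_{P\to\infty}\frac{N_{\Lambda^2}}{P}\le(1+o(1))\,p\ln L, \tag{4}
$$

*where $o(1)$ refers to $\varepsilon\to\infty$.*

The better code here is again Gaussian, with $\Sigma=\Lambda^2$. So the largest possible gain already occurs inside the mean-field model, by exaggerating the label correlations.

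Two choices of $U$ are natural. If $U$ is spanned by the lowest Fourier modes on a ring, the labels are a stationary random function of an angle. If $U$ consists of the vectors that are constant on groups of $1/q$ stimuli, then labels and responses follow the uniform-correlation model of [5] within each group. With a single group, [5] finds that the strength of the response correlation has no effect on the capacity of points. With many groups, it can produce the full gain in Eq. (2).

### B. Independent labels

**Theorem 2 (Independent labels).** *Let the labels be i.i.d. with a fixed symmetric log-concave density, and fix $\varepsilon>0$ with $\mathbb P(|y^1|>\varepsilon)>0$. Then*

$$
\limsup_{P\to\infty}\frac{N_I}{N_{\rm opt}}\le2 .
$$

*For standard Gaussian labels and $\varepsilon^2<\pi/2$, also*

$$
\limsup_{P\to\infty}\frac{N_I}{N_{\rm opt}}\le1+\frac{2(\pi-2)\,\varepsilon^4}{(\pi-2\varepsilon^2)^2}. \tag{5}
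$$

The first bound covers Gaussian, uniform and Laplace labels. In particular, no code more than doubles the uncorrelated-points capacity computed in [5]. For Gaussian labels and a tolerance of half a standard deviation, no code improves on it by more than $2.1\%$.

## IV. Discussion

For Gaussian labels, the mean-field formula constrains codes far outside the model for which it was derived. Design can beat a matched random code by an unbounded factor, but this factor grows only as $\ln\alpha/\ln\ln\alpha$.

Three questions remain. Theorem 1 is sharp only as $\alpha\to\infty$, and we do not know $\alpha^*(\alpha)$ at moderate loads. We do not know whether the factor 2 in Theorem 2 can be replaced by 1. Finally, a matching construction for extended manifolds would require a model of which variability the designer is allowed to change.

---

# Supplementary Materials

Section SI connects the field $F_\Sigma$ to the critical dimension. Section SII proves Proposition 1 and the upper bound in Theorem 1. Section SIII proves Proposition 2 and the matching lower bound. Section SIV proves Theorem 2.

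| Notation | Meaning |
|---|---|
| $t,g$ | Independent standard Gaussian vectors in $\mathbb R^P$ |
| $z,\ \Phi$ | A standard Gaussian scalar and its distribution function |
| $\Pi_C$ | Euclidean projection onto a closed convex set $C$ |
| $\operatorname{cd}(C)$ | $\mathbb E\operatorname{dist}^2(g,C)$, the Gaussian codimension (see [11]) |
| $\kappa(a)$ | $\mathbb E(\lvert z\rvert-a)_+^2$, so that $\operatorname{cd}(aB)=P\kappa(a)$ |
| $o_{\mathbb P}(P)$ | A term whose ratio to $P$ tends to zero in probability |

## SI. From the Capacity Formula to the Critical Dimension

We use the approximate kinematic formula [10, Theorem I], as applied in [5, Theorems 1 and 2]. Fix $y$ with $\|y\|_\infty>\varepsilon$, fix $\eta\in(0,1)$, and put $\Delta=\sqrt{8P\ln(4/\eta)}$. The Gaussian code with $N$ neurons is $\varepsilon$-regressible

- with probability at least $1-\eta$ if $N\ge\mathbb E_tF_\Sigma+\Delta$;
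- with probability at most $\eta$ if $N\le\mathbb E_tF_\Sigma-\Delta$.

If $\|y\|_\infty<\varepsilon$, then $F_\Sigma=0$ and both statements are trivial.

**Lemma 1.** *Consider any sequence of models with $P\to\infty$ whose labels have densities, and let $f\ge0$. If $F_\Sigma\le fP+o_{\mathbb P}(P)$, then $\limsup N_\Sigma/P\le f$. If $F_\Sigma\ge fP-o_{\mathbb P}(P)$, then $\liminf N_\Sigma/P\ge f$.*

*Proof.* Taking $\tau=0$ gives $0\le F_\Sigma\le|t|^2$, so $F_\Sigma/P$ is uniformly integrable. In the first case, $\mathbb E(F_\Sigma/P-f)_+\to0$. By the inequalities of Jensen and Markov, $\mathbb E_tF_\Sigma\le fP+o_{\mathbb P}(P)$. Now apply the kinematic formula conditionally on $y$, with $\eta=1/4$. The second case is the same, using $(f-F_\Sigma/P)_+$. ∎

For the matched code, write

$$
y=\Lambda^{1/2}g,\qquad K=\varepsilon\Lambda^{-1/2}B,\qquad g_\theta=\sqrt{1-\theta^2}\,t-\theta g .
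$$

Each $g_\theta$ is standard Gaussian. Substituting $\tau=\theta/\sqrt{1-\theta^2}$ in Eq. (1) gives

$$
F_\Lambda=\inf_{0\le\theta<1}\frac{\operatorname{dist}^2(g_\theta,\theta K)}{1-\theta^2}. \tag{S1}
$$

For any sequence of deterministic closed convex sets $C\ni0$ in $\mathbb R^P$,

$$
\sup_{0\le\theta\le1}\big|\operatorname{dist}^2(g_\theta,C)-\operatorname{cd}(C)\big|=o_{\mathbb P}(P). \tag{S2}
$$

To see this, note that $\operatorname{cd}(C)\le P$. At each fixed $\theta$, the distance has variance at most 1 by the Gaussian Poincaré inequality. As a function of $\arcsin\theta$, it is Lipschitz with constant $|t|+|g|$. Taking finer and finer finite grids gives Eq. (S2).

## SII. A Lower Bound for Arbitrary Codes

### A. Adding one neuron

The first lemma limits how much a single neuron can reduce the Gaussian codimension. A related subadditivity property of Gaussian codimension appears in [11]. We use the lemma as a tool and make no priority claim for it. The proof pairs Gaussian isoperimetry with a Hopf–Lax inequality, in the spirit of [13].

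The isoperimetric inequality [12] states that if a closed set has Gaussian measure at least $\Phi(a)$, then its closed $h$-neighborhood has measure at least $\Phi(a+h)$.

**Lemma 2.** *If $K=-K$ is a nonempty convex set and $U$ is a subspace, then*

$$
\operatorname{cd}(K)\le\operatorname{cd}(K+U)+\dim U .
$$

*Proof.* By induction, we may assume that $U$ is spanned by a unit vector $e$. We may also assume that $K$ is closed. The function $V(v)=\frac12\operatorname{dist}^2(v,K)$ is even and convex, with gradient $v-\Pi_Kv$. Put $Y(v)=e\cdot\nabla V(v)$. Then $Y$ is continuous and odd, and $Y(v+se)$ is nondecreasing in $s$. Hence

$$
V(v)-\inf_{s\in\mathbb R}V(v+se)=\int_0^\infty\big[Y(v+se)_-+Y(v-se)_+\big]\,ds .
$$

At $v=g$, the two terms have equal expectations by symmetry. Therefore

$$
\operatorname{cd}(K)-\operatorname{cd}(K+U)=4\int_0^\infty\mathbb E\,Y(g+se)_-\,ds. \tag{S3}
$$

**Step 1: Compare nearby points.** Let $s>0$ and $D=\nabla V(v+se)-\nabla V(v')$. Firm nonexpansiveness of $I-\Pi_K$ gives $D\cdot(v+se-v')\ge|D|^2$. Thus

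$$
s\,D\cdot e\ge|D|^2-|D|\,|v-v'|\ge-|v-v'|^2/4,
$$

which means

$$
Y(v+se)\ge Y(v')-\frac{|v-v'|^2}{4s}. \tag{S4}
$$

**Step 2: Pass to quantiles.** For $s\ge0$, define

$$
\omega_s(a)=\max\{b:\mathbb P(Y(g+se)\ge b)\ge\Phi(-a)\}.
$$

This function is nondecreasing in both $s$ and $a$, and $\omega_s(z)$ has the law of $Y(g+se)$. Since $Y(g)$ has a symmetric law, $\omega_0$ is odd outside a countable set and nonnegative on $(0,\infty)$.

For $h\ge0$, the set $\{Y\ge\omega_0(a+h)\}$ has measure at least $\Phi(-a-h)$. Its $h$-neighborhood therefore has measure at least $\Phi(-a)$. By Eq. (S4),

$$
\omega_s(a)\ge\omega_0(a+h)-\frac{h^2}{4s}.
$$

**Step 3: Integrate.** Fix $a<0$ and $T>0$, and take $h=2|a|s/T$. As $s$ runs over $[0,T]$, the point $a+h$ crosses $[-|a|,|a|]$ at constant speed. The odd function $\omega_0$ integrates to zero along this path, so

$$
\int_0^T\omega_s(a)\,ds\ge-\int_0^T\frac{a^2s}{T^2}\,ds=-\frac{a^2}2 .
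$$

Since $\omega_s(a)$ is nondecreasing in $s$ and $T$ is arbitrary, $\int_0^\infty\omega_s(a)_-\,ds\le a^2/2$. For $a>0$ this integral vanishes. The right side of Eq. (S3) is thus at most $4\,\mathbb E[z^2/2;\,z<0]=1$. ∎

### B. Tightening the tolerance

The next lemma is what permits a comparison at equal tolerance. It uses the fact that the readout faces only $P$ constraints. Projections onto dilates of a convex set are also studied in [14]. The divergence identity in Step 1 is familiar from constrained regression [15], and the weighted sum in Step 2 is a standard device in model selection [16].

**Lemma 3.** *Let $a_1,\dots,a_P$ be a basis of $\mathbb R^P$, and let $K=\{v:|a_\mu\cdot v|\le1\text{ for all }\mu\}$. Let $1\le k\le P$, let $U$ be a subspace with $\dim U\le k$, and put $C=K+U$. With $\ell$ and $A$ as in Proposition 1, for every $r\ge0$,*

$$
\operatorname{cd}(e^{-r}C)\le2\big(\operatorname{cd}(C)+k/\ell\big)\,e^{Ar}.
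$$

*Proof.* Each nonempty face of the polyhedron $C$ has the form $\mathcal F+U$, where $\mathcal F$ is the face of $K$ exposed by the same vector. Let $T$ index the constraints that are tight on all of $\mathcal F$. The orthogonal complement of the directions of $\mathcal F+U$ is then

$$
S_T=\operatorname{span}\{a_\mu:\mu\in T\}\cap U^\perp,\qquad\text{and}\qquad |T|\le\dim S_T+k. \tag{S5}
$$

Put $u=g-\Pi_{e^{-r}C}\,g$. Let $S$ be the space $S_T$ belonging to the face whose relative interior contains $\Pi_C(e^rg)$. Define

$$
d(r)=\mathbb E|u|^2=\operatorname{cd}(e^{-r}C),\qquad s(r)=\mathbb E\,u\cdot g .
$$

**Step 1: Two differential identities.** The points that project into the relative interior of a given face form a convex cell. While $e^rg$ stays in one cell,

$$
u=\Pi_Sg-e^{-r}c,
$$

where $c\in S$ depends only on the face. The map $g\mapsto u$ is Lipschitz and has divergence $\dim S$ almost everywhere. Gaussian integration by parts gives

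$$
s(r)=\mathbb E\dim S\ge0 .
$$

For fixed $g$, the path $r\mapsto e^rg$ meets each of the finitely many cells in an interval. So $u$ is continuous in $r$, and $\partial_ru=\Pi_Sg-u$ except at finitely many values of $r$. Also $u\in S$ and $|u|\le|g|$. By Fubini's theorem, $s$ and $d$ are absolutely continuous, and almost everywhere

$$
s'=\mathbb E|\Pi_Sg|^2-s,\qquad d'=2s-2d. \tag{S6}
$$

**Step 2: Count the faces.** Set $b=\ell/(\ell+1)$ and

$$
Z=\sum_{T\subseteq\{1,\dots,P\}}(k/P)^{|T|}\,(1-b)^{\dim S_T/2}\exp\!\big(b|\Pi_{S_T}g|^2/2\big).
$$

The chi-square moment generating function gives $\mathbb EZ=(1+k/P)^P\le e^k$, so $\mathbb E\ln Z\le k$. Keep only the term of $Z$ that corresponds to $S$, and use Eq. (S5):

$$
\tfrac b2|\Pi_Sg|^2\le\ln Z+(\dim S+k)(\ell-1)+\tfrac12\dim S\,\ln(1+\ell).
$$

The expectation of the right side is at most $(s+k)\big(\ell+\frac12\ln(1+\ell)\big)$. Hence

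$$
\mathbb E|\Pi_Sg|^2\le A\,(s+k). \tag{S7}
$$

Equations (S6) and (S7), with Grönwall's inequality, give

$$
s(r)+k\le(s(0)+k)\,e^{Ar}.
$$

**Step 3: Bound the initial value.** Since $u\cdot g=u\cdot\Pi_Sg$, Cauchy–Schwarz and Eq. (S7) yield

$$
s(0)\le\sqrt{A\,d(0)\,(s(0)+k)}\le\tfrac12A\,d(0)+\tfrac12(s(0)+k).
$$

Thus $s(0)+k\le2k+A\,d(0)$. Integrating $d'\le2(s+k)$, we find

$$
d(r)\le d(0)+\Big(2d(0)+\frac{4k}A\Big)\big(e^{Ar}-1\big).
$$

The lemma follows because $A\ge2\ell$. ∎

### C. Derivation details for Proposition 1

Take a deterministic code $X$ with $k$ neurons that succeeds with probability at least $1/2$. Let $U$ be the column space of $\Lambda^{-1/2}X$, and put $K=\varepsilon\Lambda^{-1/2}B$ and $C=K+U$. The code succeeds exactly when $g\in C$. Isoperimetry therefore gives $\mathbb P(\operatorname{dist}(g,C)>h)\le1-\Phi(h)$ for $h\ge0$, and so $\operatorname{cd}(C)\le1/2$.

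Since $e^{-r}K+U=e^{-r}C$, Lemmas 2 and 3 give

$$
\operatorname{cd}(e^{-r}K)\le k+\operatorname{cd}(e^{-r}C)\le k+(1+2k/\ell)\,e^{Ar}. \tag{S8}
$$

Choosing $\theta=e^{-r}$ in Eq. (S1) and taking expectations proves Eq. (3). ∎

### D. Derivation details for the upper bound in Theorem 1

Suppose $\alpha^*(\alpha)>\beta>e$. Then there is a sequence of models with $P\to\infty$, $N_\Lambda\ge P/\alpha$ and $N_{\rm opt}\le k:=\lceil P/\beta\rceil$. After padding the optimal codes with zero columns, Eq. (S8) applies with this $k$.

For each fixed $r>0$, Eqs. (S1), (S2) and (S8), together with Lemma 1, give

$$
\frac1\alpha\le\frac1\beta\cdot\frac{1+2e^{Ar}/\ell}{1-e^{-2r}},\qquad\text{where now }\ell=\ln(e\beta).
$$

Take $r=A^{-1}\ln(\ell/\ln\ell)$. The numerator becomes $1+2/\ln\ell$. As $\ell\to\infty$ we have $A\sim2\ell$, so the denominator is $(1+o(1))\ln\ell/\ell$. Therefore

$$
\frac\beta\alpha\le(1+o(1))\frac{\ln\beta}{\ln\ln\beta}\qquad(\beta\to\infty).
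$$

For any fixed $\delta>0$, this fails at $\beta=(1+\delta)\,\alpha\ln\alpha/\ln\ln\alpha$ once $\alpha$ is large. ∎

## SIII. Capacity for the Extremal Labels

In this section $P\to\infty$ is taken first, and $o(1)$ refers to the later limit $\varepsilon\to\infty$. As $a\to\infty$,

$$
\kappa(a)=\sqrt{2/\pi}\,e^{-a^2/2}\int_0^\infty v^2e^{-av-v^2/2}\,dv\sim\frac{4e^{-a^2/2}}{a^3\sqrt{2\pi}} .
$$

Write $b(\theta)=(1-\theta^2)L$. Uniformly over $0\le b(\theta)\le3\ln L$, it follows that

$$
\kappa(\theta\varepsilon)=(2+o(1))\,\frac pL\,e^{b(\theta)}. \tag{S9}
$$

We also use that $\varepsilon^j/M=o(\sqrt q)$ for every fixed $j$.

### A. The code with covariance $\Lambda^2$

Take $\tau=\sqrt{L-1}$, which corresponds to $b(\theta)=1$. Let $v$ be the point of $\tau\varepsilon B$ nearest to $t-\tau g$. For $\Sigma=\Lambda^2$, Eq. (1) gives

$$
F_\Sigma\le|t-\tau\Lambda^{-1/2}g-\Lambda^{-1}v|^2 .
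$$

Split this vector along $U$ and $U^\perp$. On $U^\perp$ the matrix $\Lambda$ is the identity, so

$$
F_\Sigma\le\Big(|\Pi_Ut|+\frac{\tau|g|}M+\frac{\tau\varepsilon\sqrt P}{M^2}\Big)^2+\operatorname{dist}^2(t-\tau g,\tau\varepsilon B).
$$

By the law of large numbers, the right side divided by $P$ converges in probability to

$$
\Big(\sqrt q+\frac\tau M+\frac{\tau\varepsilon}{M^2}\Big)^2+L\kappa(\theta\varepsilon)=(1+o(1))\,q+(2e+o(1))\,p .
$$

This equals $(1+o(1))\,p\ln L$. Lemma 1 gives the second bound in Eq. (4).

### B. The matched code

We need two estimates for $K=\varepsilon\Lambda^{-1/2}B$. First, every $v\in K$ satisfies $|\Pi_Uv|\le\varepsilon\sqrt P/M$. Applying Eq. (S2) to $C=U^\perp$ shows that, uniformly in $\theta$,

$$
\operatorname{dist}^2(g_\theta,\theta K)\ge\big(\sqrt q-\varepsilon/M\big)^2P-o_{\mathbb P}(P). \tag{S10}
$$

Second, $\Lambda^{-1/2}v-v\in U$ for every $v$, so $\theta K+U=\theta\varepsilon B+U$. By Lemma 2,

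$$
\operatorname{cd}(\theta K)\ge\operatorname{cd}(\theta\varepsilon B+U)\ge\big(\kappa(\theta\varepsilon)-q\big)P-o(P). \tag{S11}
$$

Fix $\delta\in(0,1)$. Define $\theta_2<\theta_1$ by $b(\theta_1)=(1+\delta)\ln L$ and $b(\theta_2)=3\ln L$. We bound the quotient in Eq. (S1), divided by $P$, on three ranges. Each bound holds uniformly on its range, up to an error that vanishes in probability as $P\to\infty$.

*Case 1: $\theta\ge\theta_1$.* By Eq. (S10), the quotient is at least

$$
(1-o(1))\frac{qL}{(1+\delta)\ln L}=(1-o(1))\frac{pL}{1+\delta}.
$$

*Case 2: $\theta_2\le\theta\le\theta_1$.* Here $\theta K\subseteq\theta_1K$ and $1-\theta^2\le3\ln L/L$. Apply Eq. (S2) to $C=\theta_1K$, and then Eqs. (S11) and (S9). For large $\varepsilon$, the quotient is at least

$$
\big((2+o(1))L^\delta-\ln L\big)\frac{pL}{3\ln L}\ge pL .
$$

*Case 3: $\theta\le\theta_2$.* Here $\theta K\subseteq\theta_2K$ and $1-\theta^2\le1$. The same argument gives the lower bound $(2+o(1))\,pL^2-q\ge pL$.

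Since $\delta$ is arbitrary, Lemma 1 gives the first bound in Eq. (4). This proves Proposition 2. ∎

### C. Derivation details for the lower bound in Theorem 1

The product $pL$ is continuous in $\varepsilon$ and decreases to zero on $\varepsilon>1$. Given $\delta\in(0,1)$ and large $\alpha$, choose $\varepsilon>1$ with $(1-\delta)\,pL=1/\alpha$. Then $L\sim\ln\alpha$.

By Proposition 2, $N_\Lambda\ge P/\alpha$ for all large $P$. Since $N_{\rm opt}\le N_{\Lambda^2}$,

$$
\alpha^*(\alpha)\ge\frac{1-o(1)}{p\ln L}=(1-\delta-o(1))\,\frac{\alpha\ln\alpha}{\ln\ln\alpha}.
$$

Letting $\delta\to0$ completes the proof of Theorem 1. ∎

## SIV. Capacity for Independent Labels

Let $\xi$ denote a single label. Define

$$
Q(c)=\mathbb P(\xi>c),\qquad m(c)=\mathbb E[\xi\mid\xi>c].
$$

On $\{c\ge0:Q(c)>0\}$, the function $m$ is continuous and strictly increasing, and $m(c)>c$. If $\varepsilon>m(0)$, let $c_*$ solve $m(c_*)=\varepsilon$. Otherwise put $c_*=0$. In both cases $Q(c_*)>0$. The first claim of Theorem 2 follows from the two bounds

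$$
\limsup_{P\to\infty} \frac{N_I}P\le2Q(c_*),\qquad\liminf_{P\to\infty} \frac{N_{\rm opt}}P\ge Q(c_*). \tag{S12}
$$

### A. Uncorrelated Gaussian points

If $c_*=0$, the first bound follows from $N_I\le P$. Otherwise put $h=\varepsilon-c_*$ and $\psi(a)=\mathbb E(\xi-a)_+$. The function $\psi$ is log-concave, being a convolution of log-concave functions. It satisfies $\psi(c_*)=hQ(c_*)$ and $\psi'(c_*)=-Q(c_*)$. The tangent to $\ln\psi$ at $c_*$ therefore gives, for every real $a$,

$$
\psi(a)\le hQ(c_*)\,e^{-(a-c_*)/h}.
$$

Integrating,

$$
\mathbb E(\xi-a)_+^2=2\int_a^\infty\psi(v)\,dv\le2h^2Q(c_*)\,e^{-(a-c_*)/h}.
$$

Choose $\tau=1/(\sqrt2\,h)$ in Eq. (1). Then $F_I\le\sum_\mu(|t^\mu-\tau y^\mu|-\tau\varepsilon)_+^2$. The summands are i.i.d., and by symmetry their mean is

$$
2\tau^2\,\mathbb E(\xi+z/\tau-\varepsilon)_+^2\le2Q(c_*)\,e^{-1}\,\mathbb E e^{\sqrt2z}=2Q(c_*).
$$

The law of large numbers and Lemma 1 give the first bound in Eq. (S12).

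### B. Arbitrary codes

We use two classical facts.

- Any $n$ vectors in $\mathbb R^k$ admit at most $2\sum_{j<k}\binom{n-1}j$ sign patterns that a hyperplane through the origin strictly separates [1].
- If a sign pattern $\sigma$ is not strictly separable, then $\sum_\mu\lambda_\mu\sigma_\mu x^\mu=0$ for some probability vector $\lambda$ (Gordan's alternative).

Fix $\delta\in(0,Q(c_*))$ and consider any deterministic code with $k\le(Q(c_*)-\delta)P$ neurons. Choose $c>c_*$ with $Q(c)>Q(c_*)-\delta/2$. Then $m(c)>\varepsilon$.

Let $J=\{\mu:|y^\mu|>c\}$. With probability tending to one, $|J|\ge2k+\delta P/2$. Given $J$, the signs $\sigma_\mu$ of the labels in $J$ are uniform. Their magnitudes are i.i.d., independent of the signs, with mean $m(c)$ and a finite variance $v$.

Fix an integer $n$. For each $R\subset J$ with $|R|\le n^2$, Cover's count shows that the signs on $J\setminus R$ are separable with probability $e^{-\Omega(P)}$. There are only polynomially many such $R$. So, with probability tending to one, each of the sets $J\setminus R$ carries a vector $\lambda$ as in Gordan's alternative.

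Choose $n$ such vectors in succession, using only $J$ and the signs. Require each to vanish wherever an earlier one exceeds $1/n$. This excludes fewer than $n^2$ indices. At each index, at most one of the vectors exceeds $1/n$, so their average $\bar\lambda$ has all entries at most $2/n$.

If an admissible readout $w$ exists, then

$$
\sum_\mu\bar\lambda_\mu|y^\mu|=\sum_\mu\bar\lambda_\mu\sigma_\mu\,(y^\mu-w\cdot x^\mu)\le\varepsilon .
$$

Given $J$ and the signs, the left side has mean $m(c)$ and variance at most $2v/n$. By Chebyshev's inequality, the code succeeds with probability at most

$$
\frac{2v}{n\,(m(c)-\varepsilon)^2}+o(1)\qquad(P\to\infty),
$$

uniformly over codes. For large $n$ this is below $1/2$. Since $\delta$ is arbitrary, the second bound in Eq. (S12) follows.

### C. Gaussian labels at small tolerance

Put $c_0=\sqrt{2/\pi}$, and suppose $c_0\varepsilon<1$. Let $U$ be the column space of a deterministic optimal code. Set $u=\Pi_{U^\perp}y$ and $\nu=\dim U^\perp/P$. Whenever the code succeeds,

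$$
|u|^2=u\cdot(y-Xw)\le\varepsilon\|u\|_1 .
$$

We have $\mathbb E|u|^2=\nu P$, and Cauchy–Schwarz gives

$$
\mathbb E\|u\|_1=c_0\sum_\mu\sqrt{(\Pi_{U^\perp})_{\mu\mu}}\le c_0\sqrt\nu\,P .
$$

Both $|u|^2$ and $\|u\|_1$ have variance $O(P)$, the latter because it is $\sqrt P$-Lipschitz in $y$. Success with probability at least $1/2$ therefore forces $\nu\le c_0\varepsilon\sqrt\nu+o(1)$. Hence

$$
\liminf_{P\to\infty} \frac{N_{\rm opt}}P\ge1-c_0^2\varepsilon^2 .
$$

For the uncorrelated code, take $\theta=c_0\varepsilon$ in Eq. (S1), and use $\kappa(a)\le\mathbb E(|z|-a)^2=1-2c_0a+a^2$. Equation (S2) and Lemma 1 give

$$
\limsup_{P\to\infty}\frac{N_I}P\le\frac{1-2c_0^2\varepsilon^2+c_0^2\varepsilon^4}{1-c_0^2\varepsilon^2}.
$$

The ratio of the two bounds is $1+c_0^2(1-c_0^2)\varepsilon^4/(1-c_0^2\varepsilon^2)^2$, which is Eq. (5). This completes the proof of Theorem 2. ∎
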